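\documentclass[11pt,leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\title{Smooth Derivative--Free Stabilizations of the Ensemble Kalman Inversion Are Biased on Generic Problems with Nonzero Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous limit of the Ensemble Kalman Inversion (EKI) has a continuum of non--hyperbolic equilibria, is structurally unstable, and converges only algebraically. For linear forward models, Armbruster, Herty and Visconti removed these defects by inflating the covariance. We prove that for nonlinear models they are forced by the requirement of finding the exact minimizer. We consider all autonomous finite--dimensional dynamics that depend smoothly on their state and on finitely many evaluations of the forward model. The results hold for a generic smooth model and concern the critical points of the least--squares functional with nonzero residual. Every equilibrium whose estimate is such a point has at least as many zero eigenvalues as there are unknowns. If the method is analytic, this equilibrium lies on a manifold of spurious equilibria. A structurally stable flow misses all such points from almost every initial state in its trapping region. For almost every initial state, the distance to an equilibrium with exact estimate is not integrable in time. In particular, for exchangeable ensembles that collapse on the minimizer, $\mathcal{O}(t^{-1})$ is the best possible power rate for the pair of mean and covariance. We show that this rate is attained.
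\end{abstract}

\paragraph{Mathematics Subject Classification (2020)} 37C20, 37N40, 65N21, 90C56, 93E11

\paragraph{Keywords} Inverse problems, ensemble Kalman inversion, stabilization, structural stability, derivative--free methods, lower bounds

\section{Introduction}

This paper asks how much can be gained by modifying the Ensemble Kalman Inversion (EKI) of Iglesias, Law and Stuart~\cite{ILS}. The method moves an ensemble of candidate solutions of an inverse problem using only evaluations of the forward model. This is the main reason for its use, and a modification is expected to preserve it.

Let $\G:\R^d\to\R^K$ be a smooth forward model. A control $u$ is to be recovered from data $y=\G(u)+\eta$, with $\eta\sim\mathcal{N}(0,\Gamma^{-1})$, by minimizing
\begin{equation}\label{eq:Phi}
\Phi_\G(u)=\frac12\left\|\Gamma^{\frac12}(y-\G(u))\right\|^2+\mathcal{R}(u).
\end{equation}
The data $y$, the positive definite matrix $\Gamma$ and the smooth penalty $\mathcal{R}$, which may be zero, are fixed throughout. We call $u^*$ a \emph{target} if $\nabla\Phi_\G(u^*)=0$ and $\G(u^*)\neq y$. In generic overdetermined or Tikhonov--regularized problems every critical point is a target, see Remark~\ref{rm:targets}.

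The long--time behavior of the EKI has mostly been studied through its continuous--time and mean--field limits~\cite{SS,HV}. Armbruster, Herty and Visconti~\cite{AHV} pointed out three defects of these limits. The desired equilibrium is non--hyperbolic and belongs to a continuum of spurious ones, the dynamics is structurally unstable, and the moments converge no faster than $t^{-1}$. They asked whether the structural instability has a legitimate cause or is an artifact of the modeling, and attributed it to terms lost in the continuous limit. For linear models they obtained a hyperbolic equilibrium by covariance inflation, and their experiments suggested benefits in the nonlinear case as well.

Later work includes inertial dynamics~\cite{HPV} and exponentially convergent schemes for linear problems~\cite{CHMW}. For nonlinear models, Chada and Tong~\cite{CT} and Weissmann~\cite{W} proved convergence to the minimizer at algebraic rates under strong convexity. Liu, Reich and Tong~\cite{LRT} obtained an exponential rate with step sizes that blow up as the ensemble collapses. These results leave open whether some smooth modification can be both stable in the sense of~\cite{AHV} and exact.

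We show that none can. A \emph{smooth method} is any autonomous dynamics, with finitely many particles and auxiliary variables, whose right--hand side is a smooth function of the state and of finitely many values of $\G$. For every such method and a generic $\G$ we prove the following.
\begin{enumerate}
\item Every equilibrium whose estimate is a target has at least $d$ zero eigenvalues. If the method is analytic, every nearby control is also the estimate of an equilibrium, so that asymptotic stability fails (Theorem~\ref{th:equilibria}).
\item If the flow is structurally stable on a trapping region, then the estimate fails to converge to a target for almost every initial state in that region (Theorem~\ref{th:structural}).
\item For almost every initial state, if the solution converges to an equilibrium whose estimate is a target, then its distance to the limit is not integrable in time, and the estimate does not converge exponentially. If an exchangeable ensemble with mean $\bar u$ and covariance $C$ collapses on the target $u^*$, then, again for almost every initial state,
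$$
\int_0^\infty\big(\|\bar u(t)-u^*\|+\tr C(t)\big)\,\dd t=\infty
$$
(Theorem~\ref{th:rate}). The rate $t^{-1}$ is attained (Proposition~\ref{th:sharp}).
\end{enumerate}
The first statement also holds in discrete time, and so does the third along orbits on which the iteration is locally invertible. Hence these defects do not come from the continuous limit. The linear results of~\cite{AHV} are not affected, since linear models are not generic.

The mechanism is a loss of one derivative. A small and rapidly oscillating change of $\G$ moves a hyperbolic equilibrium in proportion to its amplitude, but it moves a target in proportion to its slope. Sard's theorem, applied to a Lagrangian, turns this mismatch into a statement about all equilibria and closed orbits, however degenerate. The rate then follows from a volume estimate in the neutral directions.

The closest earlier observations concern particular schemes or noisy evaluations. Bl\"omker, Schillings, Wacker and Weissmann~\cite{BSWW} explained with a toy model that a fast collapse can stop the EKI. Atta and Guay~\cite{AG} noticed a manifold of equilibria in an extremum seeking scheme with vanishing excitation, and Yilmaz, Diagne and Krstic~\cite{YDK} obtained unbiased exponential extremum seeking through growing gains. Pearlmutter~\cite{P} derived a statistical limit on how fast noisy queries can approach an optimum. Our evaluations are noise--free. Lower bounds for algorithms viewed as autonomous systems were proved by Muehlebach and Jordan~\cite{MJ} for methods that use gradients. Our first statement is similar in spirit to Brockett's obstruction to feedback stabilization~\cite{Br}.

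Section~\ref{sec:prelim} recalls the stabilized EKI and defines the class of methods and the notion of genericity. The obstructions are proved in Section~\ref{sec:main} and their sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:end} discusses their scope.

\section{Preliminaries on Derivative--Free Ensemble Dynamics}\label{sec:prelim}

\subsection{Formulation of the Stabilized Ensemble Kalman Inversion}

For an ensemble $U=(u^1,\dots,u^J)\in(\R^d)^J$ with mean $\bar u$, put $e^j=u^j-\bar u$ and
$$
C=\frac1J\sum_{j=1}^J e^j(e^j)^T,\qquad C_\G=\frac1J\sum_{j=1}^J e^j\,\G(u^j)^T .
$$
The ensemble is \emph{collapsed} if $C=0$. The dynamics proposed in~\cite{AHV}, for $\mathcal{R}=0$, is
\begin{equation}\label{eq:AHV}
\dot u^j=\big(C_\G+(1-\alpha)\Sigma_\G\big)\Gamma\big(y-\G(u^j)\big)+\beta\big(C+(1-\alpha)\Sigma\big)e^j .
\end{equation}
Here $\Sigma$ is symmetric positive definite, and the rows of $\Sigma_\G\in\R^{d\times K}$ are the values of $\G$ at the columns of $\Sigma$. The classical continuous limit is the case $\alpha=1$, $\beta=0$, in which every collapsed ensemble is an equilibrium.

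Let $\G(u)=Gu$ with $G$ injective, and let $\alpha<1$ and $\beta\le0$. Then $\Sigma_\G=\Sigma G^T$, so that $d$ evaluations reveal the derivative exactly. At the ensemble collapsed on the minimizer, the linearization of~\eqref{eq:AHV} is $-(1-\alpha)\Sigma G^T\Gamma G$ for the mean and $-(1-\alpha)\Sigma(G^T\Gamma G-\beta I)$ for each $e^j$. This equilibrium is therefore a hyperbolic sink.

\subsection{Smooth Derivative--Free Methods}

Throughout, smooth means $C^\infty$.

\begin{mydef}\label{def:method}
A smooth method consists of an open set $Z\subset\R^N$ of states, smooth query maps $q_1,\dots,q_M:Z\to\R^d$, a smooth estimate $m:Z\to\R^d$, and a smooth map $F:Z\times(\R^K)^M\to\R^N$. They may depend on $y$, $\Gamma$ and $\mathcal{R}$, but not on $\G$. Setting
$$
X_\G(z)=F\big(z,\G(q_1(z)),\dots,\G(q_M(z))\big),
$$
the flow of the method is $\dot z=X_\G(z)$ and its iteration is $z_{n+1}=z_n+X_\G(z_n)$. A target equilibrium is a zero $z^*\in Z$ of $X_\G$ such that $m(z^*)$ is a target.

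The method is analytic if $F$ and the $q_i$ are real analytic. It is exchangeable if the state is an ensemble, $m=\bar u$, and the permutations of the members preserve $Z$ and commute with every $X_\G$.
\end{mydef}

The numbers $N$ and $M$ are arbitrary, and the state may contain velocities, moments, adaptive parameters or the coefficients of a surrogate model. The flow~\eqref{eq:AHV} is analytic and exchangeable for all $\alpha$ and $\beta$. So are the Tikhonov variant of~\cite{CST} and the discrete EKI of~\cite{ILS} with unperturbed data. The definition does not allow division by the ensemble spread at a collapsed state.

\subsection{Generic Forward Models}

Let $\mathscr{G}=C^\infty(\R^d,\R^K)$, with the topology of locally uniform convergence of all derivatives. This is a separable Fr\'echet space.

\begin{mydef}
A closed subset of $\mathscr{G}$ is thin if it meets every translate of some finite--dimensional subspace in a Lebesgue null set. A property holds for generic $\G$ if it holds outside a countable union of thin sets.
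\end{mydef}

Thin sets have empty interior. A generic property therefore holds on a residual set, which is dense, and it is also prevalent in the sense of~\cite{HSY}. The exceptional sets below depend on the method.

Let $P$ be a second countable manifold. We call a map $\Psi$ from an open subset of $\mathscr{G}\times P$ to $\R^k$ \emph{admissible} if, for all $h_1,\dots,h_s\in\mathscr{G}$, the map $\Psi(\G+\sum_i\theta_ih_i,p)$ is smooth in $(\theta,p)$ and, together with its derivatives, continuous in $(\G,\theta,p)$. Its derivative in the direction $h\in\mathscr{G}$ is denoted by $D_\G\Psi\,h$. We need the following form of the classical parametric transversality theorem.

\begin{lemma}\label{th:sard}
Let $\Psi$ be admissible, and assume that $D_\G\Psi$ is onto at every zero of $\Psi$. Then $0$ is a regular value of $\Psi(\G,\cdot)$ for generic $\G$.
\end{lemma}
\begin{proof}
Given a zero $(\G_0,p_0)$, choose $h_1,\dots,h_k$ such that the vectors $D_\G\Psi\,h_i$ span $\R^k$ on an open neighborhood $O$ of it. Choose a closed neighborhood $\mathscr{N}$ of $\G_0$ and a compact neighborhood $Q$ of $p_0$ with $\mathscr{N}\times Q\subset O$. Let $\mathscr{B}$ be the set of $\G\in\mathscr{N}$ for which $\Psi(\G,\cdot)$ has a zero in $Q$ where $D_p\Psi$ is not onto. It is closed, because $Q$ is compact.

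For any $\G$, the pairs $(\theta,p)$ such that $(\G+\sum_i\theta_ih_i,p)$ is a zero of $\Psi$ in $O$ form a smooth manifold. If $\G+\sum_i\theta_ih_i\in\mathscr{B}$, then $\theta$ is a critical value of the projection $(\theta,p)\mapsto\theta$ on this manifold. By Sard's theorem, $\mathscr{B}$ is thin. Countably many sets $\mathscr{N}\times Q$ cover the zeros of $\Psi$.
\end{proof}

\begin{remark}\label{rm:targets}
If $K>d$, Lemma~\ref{th:sard} with $\Psi=\G(u)-y$ shows that a generic $\G$ never takes the value $y$. If $\mathcal{R}$ has a single critical point $u_0$, as a Tikhonov penalty does, then a critical point of $\Phi_\G$ with zero residual must equal $u_0$, and generically $\G(u_0)\ne y$. In both cases all critical points of $\Phi_\G$ are targets for generic $\G$.
\end{remark}

\section{Obstructions to the Stabilization of the Dynamics}\label{sec:main}

All results of this section rest on the next lemma. We say that an admissible map $H$ has \emph{order zero} if at each point $(\G,p)$ there are a compact set $Q\subset\R^d$ and a constant $c$ such that $\|D_\G H\,h\|\le c\sup_Q\|h\|$ for all $h\in\mathscr{G}$. The map $(\G,z)\mapsto X_\G(z)$ has order zero.

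\begin{lemma}\label{th:key}
Let $H$ have order zero, and let $m:P\to\R^d$ be smooth. For generic $\G$ the following holds. If $H(\G,p)=0$ and $m(p)$ is a target, then $\nabla^2\Phi_\G(m(p))$ is invertible and
$$
Dm(p)\big(\ker D_pH(\G,p)\big)=\R^d .
$$
\end{lemma}
\begin{proof}
Let $H$ take values in $\R^k$. For $v\in\R^d$ and $\lambda\in\R^k$ define the scalar Lagrangian
$$
\mathcal{L}(\G,p,v,\lambda)=v\cdot\nabla\Phi_\G(m(p))-\lambda\cdot H(\G,p)
$$
on the open set where $H$ is defined, $v\neq0$ and $\G(m(p))\ne y$. It is admissible. Fix a point of this set, and put $u=m(p)$ and $r=\Gamma(\G(u)-y)\ne0$. By~\eqref{eq:Phi},
\begin{equation}\label{eq:variation}
D_\G\big[\nabla\Phi_\G(u)\big]h=Dh(u)^Tr+D\G(u)^T\Gamma h(u).
\end{equation}
Take $h_n(x)=n^{-1}\sin\big(n\,v\cdot(x-u)\big)\,r$. Then $h_n(u)=0$, $Dh_n(u)=rv^T$ and $\sup\|h_n\|\to0$. Since $H$ has order zero,
$$
D_\G\mathcal{L}\,h_n\to\|v\|^2\|r\|^2>0 .
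$$
Thus Lemma~\ref{th:sard} applies, and for generic $\G$ the function $\mathcal{L}(\G,\cdot)$ has no critical point with value zero.

Fix such a $\G$, and let $p$ be as in the statement. Suppose that $\nabla^2\Phi_\G(m(p))\,Dm(p)$ does not map $\ker D_pH$ onto $\R^d$. Then there is $v\neq0$ such that the linear form $v^T\nabla^2\Phi_\G\,Dm$ vanishes on $\ker D_pH$. This form equals $\lambda^TD_pH$ for some $\lambda$. At $(p,v,\lambda)$ the function $\mathcal{L}$ vanishes together with its derivatives in $p$, $v$ and $\lambda$, a contradiction. Both claims follow.
\end{proof}

With $H=0$ and $m$ the identity, the lemma shows that for generic $\G$ all targets are nondegenerate. In particular, there are at most countably many.

\subsection{Stability of the Equilibria}

\begin{theorem}\label{th:equilibria}
For every smooth method and generic $\G$, each target equilibrium $z^*$ satisfies
\begin{equation}\label{eq:kernel}
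Dm(z^*)\big(\ker DX_\G(z^*)\big)=\R^d .
\end{equation}
In particular, $DX_\G(z^*)$ has at least $d$ zero eigenvalues.

If the method is analytic, then for generic $\G$ and each target equilibrium $z^*$ there is a smooth map $\zeta$, defined near $u^*=m(z^*)$, such that
$$
\zeta(u^*)=z^*,\qquad X_\G(\zeta(u))=0,\qquad m(\zeta(u))=u .
$$
Hence $z^*$ is not asymptotically stable, either for the flow or for the iteration.
\end{theorem}
\begin{proof}
The first part is Lemma~\ref{th:key} with $H=X_\G(z)$.

Let the method be analytic. Fix a partition of $\{1,\dots,M\}$ and a set $\mathcal{I}$ of representatives of its blocks. Consider the set of $(z,w_1,\dots,w_M)$ such that $F(z,w)=0$, such that $q_i(z)=q_j(z)$ and $w_i=w_j$ for $i,j$ in the same block, and such that $q_i(z)\ne q_j(z)$ otherwise. This set is semianalytic. It is therefore a countable union of submanifolds~\cite[Section~2]{BM}, which do not depend on $\G$.

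On each such submanifold $P$ define
$$
\Psi(\G,z,w)=\Big(\big(\G(q_i(z))-w_i\big)_{i\in\mathcal{I}},\ \nabla\Phi_\G(m(z))\Big)\qquad\text{where }\G(m(z))\neq y .
$$
The values of $h$ at the distinct points $q_i(z)$, $i\in\mathcal{I}$, and its derivative at $m(z)$ can be prescribed independently. By~\eqref{eq:variation}, $D_\G\Psi$ is onto. Hence, for generic $\G$, zero is a regular value of all these countably many maps.

If $z^*$ is a target equilibrium and $w_i^*=\G(q_i(z^*))$, then $(z^*,w^*)$ is a zero of one of them. The submersion theorem gives a smooth map $s\mapsto(z(s),w(s))\in P$, defined for small $s\in\R^d$, with $z(0)=z^*$ and $\Psi(\G,z(s),w(s))=(0,s)$. Then $w_i(s)=\G(q_i(z(s)))$ for all $i$. Thus $X_\G(z(s))=0$ and $\nabla\Phi_\G(m(z(s)))=s$. Since $\nabla\Phi_\G$ is a diffeomorphism near $u^*$, the map $\zeta(u)=z(\nabla\Phi_\G(u))$ has the required properties.
\end{proof}

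\begin{remark}
Let $G$ be an injective linear model with $y$ outside its range. The sink of~\eqref{eq:AHV} persists for all nearby nonlinear models. By Theorem~\ref{th:equilibria}, its mean is generically not a critical point of $\Phi_\G$. The same holds for a hyperbolic equilibrium with nonzero residual produced by any other smooth form of inflation or relaxation.
\end{remark}

\subsection{Structural Stability}

Theorem~\ref{th:equilibria} leaves open the possibility that the estimate converges while the state keeps moving, periodically or chaotically. We now rule this out for structurally stable flows.

Let $\mathcal{D}\subset Z$ be a compact domain with smooth boundary. A vector field $X$ is \emph{structurally stable on} $\mathcal{D}$ if it points strictly inwards along $\partial\mathcal{D}$ and if, for every field $Y$ that is $C^1$--close to $X$ on $\mathcal{D}$, some homeomorphism of $\mathcal{D}$ maps the oriented orbits of $X$ to those of $Y$. This is an open condition. We use two results on flows on closed manifolds.
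\begin{itemize}
\item[(H)] Suppose that the oriented orbit structure of the nonwandering set is preserved, up to homeomorphism, by all $C^1$--small perturbations. Then the flow satisfies Axiom~A: the nonwandering set is the disjoint union of finitely many hyperbolic equilibria and a hyperbolic set in which closed orbits are dense (Hayashi~\cite{H}).
\item[(BR)] For a $C^2$ Axiom~A flow, Lebesgue almost every orbit either converges to an equilibrium or equidistributes with respect to a measure whose support is a hyperbolic attractor (Bowen and Ruelle~\cite{BR}). In particular, almost every $\omega$--limit set contains a hyperbolic equilibrium or a hyperbolic closed orbit.
\end{itemize}

\begin{theorem}\label{th:structural}
For every smooth method and generic $\G$ the following holds. If $X_\G$ is structurally stable on a domain $\mathcal{D}$, then the initial states in $\mathcal{D}$ for which $m(z(t))$ converges to a target form a Lebesgue null set.
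\end{theorem}
\begin{proof}
We first show that, for generic $\G$, there is no hyperbolic closed orbit on which $m$ is identically equal to a target. Let $\phi_\G^t$ denote the flow, and put $H(\G,z,\tau)=\phi^\tau_\G(z)-z$ for $\tau>0$. By smooth dependence on parameters, $H$ is admissible on its open domain. It has order zero, since
$$
D_\G H\,h=\int_0^\tau D\phi_\G^{\tau-t}(z(t))\sum_{i=1}^M\partial_{w_i}F\;h(q_i(z(t)))\,\dd t,\qquad z(t)=\phi^t_\G(z).
$$
Let $z$ lie on a hyperbolic closed orbit of period $\tau$. A vector $(\xi,s)$ in the kernel of $D_{(z,\tau)}H$ satisfies $(D\phi_\G^\tau(z)-I)\xi=-sX_\G(z)$. By hyperbolicity, $1$ is not an eigenvalue of $D\phi^\tau_\G(z)$ on $\R^N/\R X_\G(z)$, so $\xi$ is a multiple of $X_\G(z)$. If $m$ is constant on the orbit, then $Dm(z)\xi=0$. By Lemma~\ref{th:key}, for generic $\G$ this constant is not a target.

Fix such a $\G$ for which~\eqref{eq:kernel} also holds, and let $X_\G$ be structurally stable on $\mathcal{D}$. View $\mathcal{D}$ as a subset of the sphere $S^N$. On the closure of its complement choose a Morse function $\psi\geq0$ having $\partial\mathcal{D}$ as its regular zero level. Glue $X_\G$ to $-\nabla\psi$ in a thin outer collar of $\partial\mathcal{D}$, where both fields strictly decrease $\psi$. This gives a smooth extension of $X_\G|_{\mathcal{D}}$ to $S^N$.

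Outside $\mathcal{D}$ the extension is gradient--like. Its nonwandering set there consists of finitely many hyperbolic equilibria, and after a $C^1$--small perturbation it consists of their continuations. Inside the forward invariant set $\mathcal{D}$, the nonwandering orbits are preserved by structural stability. So (H) and (BR) apply. For almost every initial state in $\mathcal{D}$, the $\omega$--limit set contains a hyperbolic equilibrium or a hyperbolic closed orbit of $X_\G$. If $m(z(t))$ converges to a target $u^*$, then $m\equiv u^*$ on the $\omega$--limit set. This contradicts either~\eqref{eq:kernel} or the first part of the proof.
\end{proof}

Since structural stability is open and generic models are dense, we obtain a statement with no exceptional models.

\begin{corollary}
Suppose that, for every $\G$ in an open set $\mathscr{U}\subset\mathscr{G}$, the estimate along the flow of a smooth method converges to a target from a set of initial states of positive measure in $\mathcal{D}$. Then $X_\G$ is structurally stable on $\mathcal{D}$ for no $\G\in\mathscr{U}$, not even for the linear models in $\mathscr{U}$.
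\end{corollary}

\subsection{Decay Rate}

A zero eigenvalue alone does not exclude fast convergence, since solutions may approach a manifold of equilibria exponentially. The additional information in~\eqref{eq:kernel} is that the estimate varies along the neutral directions. To bring a set of positive measure to the correct estimate, the dynamics must contract volume in these directions, and it can do so only slowly.

We make this precise for a smooth map $T$ from an open subset of $\R^N$ to $\R^N$ and a smooth scalar function $\mu$ on the same set. An orbit $z_{n+1}=T(z_n)$ is \emph{regular} if every $DT(z_n)$ is invertible. Let $\mathcal{P}$ be the set of fixed points $p$ such that $D\mu(p)$ does not vanish on $\ker(DT(p)-I)$. For $p\in\mathcal{P}$, let $\nu(p)\geq1$ be the number of eigenvalues of $DT(p)$ of modulus at least one, counted with multiplicity. Let $\Lambda_\nu(z)$ be the logarithm of the product of the $\nu$ largest moduli of eigenvalues of $DT(z)$. The proof below, which uses Hadamard's graph transform, also shows that $\Lambda_{\nu(p)}$ is smooth near $p$.

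\begin{proposition}\label{th:volume}
For almost every $z_0$ the following holds. If the orbit of $z_0$ is regular and converges to some $p\in\mathcal{P}$, then there is $L<\infty$ such that
\begin{equation}\label{eq:volume}
\limsup_{n\to\infty}\,|\mu(z_n)|\exp\Big(L\sum_{k<n}\big(|D\Lambda_{\nu(p)}(p)(z_k-p)|+\|z_k-p\|^2\big)\Big)>0 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: localization.} Fix a point of $\mathcal{P}$, take it as the origin, and put $\nu=\nu(0)$. Split $\R^N=E\oplus E'$ so that $DT(0)=\operatorname{diag}(A,A')$, where $A$ carries the eigenvalues of modulus at least one and $A'$ the others. Choose Euclidean norms with $\|A^{-1}\|\,\|A'\|<1$. Denote the blocks of $DT(z)$ by $T_{ij}$. For a linear map $S:E\to E'$ set
$$
\mathcal{S}(z,S)=(T_{21}+T_{22}S)(T_{11}+T_{12}S)^{-1},\qquad \ell(z,S)=\log|\det(T_{11}+T_{12}S)| .
$$
Thus $DT(z)$ maps the graph of $S$ onto the graph of $\mathcal{S}(z,S)$, and $\mathcal{S}(0,S)=A'SA^{-1}$.

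Since $0\in\mathcal{P}$, there are $v\in E$ and $\gamma>0$ such that $D\mu(0)(v+Sv)\ge2$ for $\|S\|\le\gamma$. With a cutoff, extend $T$ and $\mu$ from a small open ball $B$ about $0$ to all of $\R^N$, keeping their derivatives uniformly close to $DT(0)$ and $D\mu(0)$. If $B$ is small enough, there is $\vartheta<1$ such that, for all $z$ and all $\|S\|\le\gamma$,
\begin{equation}\label{eq:cone}
\begin{gathered}
\|T_{11}+T_{12}S-A\|\le\tfrac12\|A^{-1}\|^{-1},\qquad \|\mathcal{S}(z,S)\|<\gamma,\\
\|\partial_S\mathcal{S}(z,S)\|\le\vartheta,\qquad D\mu(z)(v+Sv)\ge1 .
\end{gathered}
\end{equation}
We may also assume that all eigenvalues of $T_{11}+T_{12}S$ are larger in modulus than those of $T_{22}-ST_{12}$. By the first two inequalities and the Lipschitz inverse function theorem, $T$ maps the graph of any smooth $\psi:E\to E'$ with $\|D\psi\|\le\gamma$ diffeomorphically onto another such graph.

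\emph{Step 2: a volume bound.} Fix $w\in E'$ and let $z_0=(x,w)$. By Step~1, $z_n=(g_n(x),\psi_n(g_n(x)))$, where $g_n$ is a diffeomorphism of $E$ and $\|D\psi_n\|\le\gamma$. The Jacobian of $g_n$ is
$$
V_n=|\det Dg_n(x)|=\exp\sum_{k<n}\ell(z_k,S_k),\qquad S_0=0,\quad S_{k+1}=\mathcal{S}(z_k,S_k).
$$
By~\eqref{eq:cone}, the function $x\mapsto\mu(x,\psi_n(x))$ has derivative at least one in the direction $v$. Hence the integral of $|\mu(x,\psi_n(x))|^{-1/2}$ over the projection of $B$ on $E$ is bounded independently of $n$. A change of variables gives
$$
\sup_n\int_{\{x\,:\,z_k\in B\ \forall k\}}|\mu(z_n)|^{-1/2}\,V_n\,\dd x<\infty .
$$
By Fatou's lemma, and Fubini's theorem in $(x,w)$, almost every $z_0$ whose orbit stays in $B$ satisfies
\begin{equation}\label{eq:fatou}
\limsup_{n\to\infty}|\mu(z_n)|\,V_n^{-2}>0 .
\end{equation}

\emph{Step 3: the Jacobian along a convergent orbit.} Let $S(z)$ be the fixed point of the contraction $\mathcal{S}(z,\cdot)$. It is smooth in $z$, with $DS=(I-\partial_S\mathcal{S})^{-1}\partial_z\mathcal{S}$. Its graph is invariant under $DT(z)$. The spectrum of $DT(z)$ is thus the union of those of $T_{11}+T_{12}S(z)$ and $T_{22}-S(z)T_{12}$, and therefore $\Lambda_\nu(z)=\ell(z,S(z))$.

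Let the orbit stay in $B$ and converge to $p\in\mathcal{P}\cap B$ with $\nu(p)=\nu$. Then $\Lambda_\nu(p)\ge0$. Put
$$
\xi_k=z_k-p,\qquad \Delta_k=S_k-S(p),\qquad W_n=1+\sum_{k<n}\|\xi_k\|^2 .
$$
From $\|\Delta_{k+1}\|\le\vartheta\|\Delta_k\|+\mathcal{O}(\|\xi_k\|)$ and Young's convolution inequality we get $\sum_{k<n}\|\Delta_k\|^2=\mathcal{O}(W_n)$. Taylor expansion at $(p,S(p))$ gives
$$
\Delta_{k+1}=\partial_z\mathcal{S}\,\xi_k+\partial_S\mathcal{S}\,\Delta_k+\mathcal{O}(\|\xi_k\|^2+\|\Delta_k\|^2).
$$
Summing over $k<n$, and using that $\Delta_n-\Delta_0$ is bounded, we obtain
$$
\sum_{k<n}\Delta_k=DS(p)\sum_{k<n}\xi_k+\mathcal{O}(W_n).
$$
We insert this in the Taylor expansion of $\ell$ at $(p,S(p))$ and find
$$
\log V_n=n\Lambda_\nu(p)+\sum_{k<n}D\Lambda_\nu(p)\xi_k+\mathcal{O}(W_n).
$$
Since $\Lambda_\nu(p)\geq0$, \eqref{eq:fatou} implies~\eqref{eq:volume} for this orbit.

\emph{Step 4: covering.} For each $\nu$, the set $\{p\in\mathcal{P}:\nu(p)=\nu\}$ is covered by countably many of the balls $B$ centered at its points. An orbit converging to a point of this set eventually stays in one of these balls, and~\eqref{eq:volume} is not affected by dropping finitely many iterates. Thus an exceptional $z_0$ is mapped by some $T^k$ into one of the countably many null sets of Step~2. By regularity, $T^k$ is a local diffeomorphism at $z_0$. Such points form a null set.
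\end{proof}

\begin{theorem}\label{th:rate}
For every smooth method, generic $\G$ and almost every initial state, the following holds. Suppose that the solution $z(t)$ of the flow converges to a target equilibrium $z^*$. Put $u^*=m(z^*)$ and $\delta(t)=\|z(t)-z^*\|$. Then there is $L<\infty$ such that
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\,\|m(z(t))-u^*\|\exp\Big(L\int_0^t\delta(s)\,\dd s\Big)>0 .
\end{equation}
Consequently, $\int_0^\infty\delta(t)\,\dd t=\infty$, and $m(z(t))$ does not converge exponentially.

If the method is exchangeable and $z^*$ is collapsed, the same conclusions hold with
\begin{equation}\label{eq:momentdistance}
\delta(t)=\|\bar u(t)-u^*\|+\tr C(t).
\end{equation}
All statements also hold for regular orbits of the iteration, with sums in place of integrals.
\end{theorem}
\begin{proof}
Let $T$ be the time--one map of the flow, whose orbits are all regular, or let $T=\mathrm{id}+X_\G$ for the iteration. In both cases $\ker DX_\G(z^*)\subset\ker(DT(z^*)-I)$. For each of the countably many targets $u^*$, apply Proposition~\ref{th:volume} with $\mu$ the first component of $m-u^*$. By~\eqref{eq:kernel}, every equilibrium with estimate $u^*$ belongs to $\mathcal{P}$. The $k$--th summand in~\eqref{eq:volume} is $\mathcal{O}(\|z_k-z^*\|)$.

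Now let the method be exchangeable and $z^*$ collapsed. The derivative at $z^*$ of a smooth permutation invariant function $f$ is a permutation invariant linear form, so it depends only on the mean. Since $\|U-z^*\|^2=J(\|\bar u-u^*\|^2+\tr C)$, near $z^*$ we have
\begin{equation}\label{eq:symmetric}
Df(z^*)(U-z^*)=\mathcal{O}(\|\bar u-u^*\|),\qquad f(U)-f(z^*)=\mathcal{O}(\|\bar u-u^*\|+\tr C).
\end{equation}
The function $\Lambda_\nu$ is invariant, because $T$ commutes with permutations. So the $k$--th summand in~\eqref{eq:volume} is $\mathcal{O}(\delta(k))$ for the choice~\eqref{eq:momentdistance} as well. This proves the version of~\eqref{eq:rate} with sums.

For the flow, both choices of $\delta$ are Lipschitz in $t$ and satisfy $|\dot\delta|\le c\,\delta$ almost everywhere. For~\eqref{eq:momentdistance} this follows from~\eqref{eq:symmetric}, applied to the mean of $X_\G$ over the members, and from $\frac{\dd}{\dd t}\tr C=\mathcal{O}(\|U-z^*\|^2)$. Hence $\delta(k)\le e^c\int_k^{k+1}\delta(s)\,\dd s$, and~\eqref{eq:rate} follows.

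Since $m(z(t))\to u^*$, the exponent in~\eqref{eq:rate} must be unbounded. Since $\delta\to0$, it is $o(t)$. These two facts give the stated consequences.
\end{proof}

Thus $\delta(t)=\mathcal{O}(t^{-1-\varepsilon})$ is impossible. Every step of the iteration costs $M$ evaluations of $\G$, so in discrete time this is a lower bound in terms of computational work. Almost every orbit is regular if $\det(I+DX_\G)\ne0$ almost everywhere.

For analytic methods we can also exclude an exponential decay of the covariance alone, which is the behavior obtained in~\cite{AHV} for linear models.

\begin{corollary}
For every analytic exchangeable method, generic $\G$ and almost every initial ensemble, a solution of the flow that converges to a collapsed target equilibrium satisfies $\int_0^\infty t\,\tr C(t)\,\dd t=\infty$.
\end{corollary}
\begin{proof}
Let $\bar X_\G$ be the mean of $X_\G$ over the members. Its restriction to collapsed ensembles is an analytic method whose state is its estimate. By Theorem~\ref{th:equilibria}, $\bar X_\G$ vanishes on all collapsed ensembles near the limit. By permutation invariance, so does its derivative with respect to the deviations $e^j$. Hence $\dot{\bar u}=\mathcal{O}(\tr C)$, and $\|\bar u(t)-u^*\|\le c\int_t^\infty\tr C(s)\,\dd s$ for large $t$. If $t\,\tr C(t)$ were integrable, then so would be~\eqref{eq:momentdistance}, contrary to Theorem~\ref{th:rate}.
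\end{proof}

\subsection{Randomized Iterations}

Perturbed observations and random masks lead to iterations $z_{n+1}=T_{\omega_n}(z_n)$ with $T_\omega=\mathrm{id}+X_{\G,\omega}$. We assume that the $\omega_n$ are independent and identically distributed, with full support in a separable metric space. We also assume that each $\omega$ defines a smooth method with the same $Z$ and $m$, and that $T_\omega(z)$ and its derivatives in $z$ are continuous in $(z,\omega)$.

\begin{proposition}\label{th:random}
For generic $\G$ the following holds. Let $p\in Z$ be such that $m(p)$ is a target. Assume that $\log^+\|T_\omega\|_{C^2(B)}$ and $\log|\det DT_\omega(p)|$ are integrable, for some closed ball $B\subset Z$ about $p$. Then, almost surely, the initial states whose orbits are regular and converge to $p$ exponentially form a null set.
\end{proposition}
\begin{proof}
Almost surely, the sequence $\omega_n$ visits every nonempty open set infinitely often. Hence no orbit converges to $p$ unless $T_\omega(p)=p$ for all $\omega$, which we now assume. Take a dense sequence $\omega^1,\omega^2,\dots$, and apply Lemma~\ref{th:key} to $H=(X_{\G,\omega^1},\dots,X_{\G,\omega^k})$ for every $k$. The kernels at $p$ are nontrivial and decrease with $k$. So some $v\ne0$ is fixed by all $DT_\omega(p)$, and zero is a Lyapunov exponent of the linearized iteration.

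Let $\varepsilon>0$ be such that $-\varepsilon$ is not an exponent. Under our integrability assumptions, Ruelle's stable manifold theorem~\cite[Theorem~5.1]{R} gives positive measurable functions $a,b$ of the sequence $(\omega_n)$ with the following property. Almost surely, the set of $z_0$ with $\|z_0-p\|\le a$ and $\|z_n-p\|\le be^{-\varepsilon n}$ for all $n$ is a submanifold, whose dimension is the number of exponents below $-\varepsilon$. This set is therefore null.

By Poincar\'e recurrence, $a$ and $b$ are bounded away from zero along infinitely many shifts of the sequence. An orbit with $\|z_n-p\|=\mathcal{O}(e^{-\varepsilon n})$ thus enters the null set associated with one of these shifts. If the orbit is regular, $z_0$ lies in a null set, as in Step~4 above. Finally, let $\varepsilon\to0$ along a sequence.
\end{proof}

\section{Sharpness of the Obstructions}\label{sec:sharp}

We show that any two of smoothness, exactness and structural stability are compatible, and that the rate $t^{-1}$ is attained. The constructions are local and use central differences.

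Let $\Phi_{\G_0}$ have a local minimizer $u_0$ with positive definite Hessian. Choose $a>0$, a closed ball $B$ about $u_0$ and an open neighborhood $\mathscr{U}$ of $\G_0$ such that, for all $\G\in\mathscr{U}$,
$$
\nabla^2\Phi_\G\ge aI\ \text{ on }B,\qquad (u-u_0)\cdot\nabla\Phi_\G(u)\ge a\|u-u_0\|^2\ \text{ on }\partial B,
$$
and such that the derivatives of $\G$ up to order four are uniformly bounded near $B$. Then $\Phi_\G$ has a unique critical point $u^*$ in $B$. With $b_1,\dots,b_d$ the standard basis, define
$$
g(m,\sigma)=\sum_{i=1}^d b_i\,\frac{\big(\G(m+\sigma b_i)-\G(m-\sigma b_i)\big)^T}{2\sigma}\,\Gamma\big(\G(m)-y\big)+\nabla\mathcal{R}(m).
$$
For each $\G$ this map extends smoothly to $\sigma=0$, although it is not a smooth function of the evaluations there.

\begin{proposition}\label{th:sharp}
Let $\kappa>2/a$ and let $\sigma_0>0$ be small. The following holds for every $\G\in\mathscr{U}$.
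\begin{enumerate}
\item[(i)] The smooth method $\dot m=-g(m,\sigma_0)$ is structurally stable on $B$. Its solutions in $B$ converge exponentially to a point at distance $\mathcal{O}(\sigma_0^2\|\G(u^*)-y\|)$ from $u^*$.
\item[(ii)] For the singular method $\dot m=-g(m,\sigma)$, $\dot\sigma=-\sigma$, the point $(u^*,0)$ is a hyperbolic sink that attracts $B\times[-\sigma_0,\sigma_0]$. The field is structurally stable on a small ball about it.
\item[(iii)] For the smooth method $\dot m=-\kappa\sigma g(m,\sigma)$, $\dot\sigma=-\sigma^2$, all solutions starting in $B\times(0,\sigma_0]$ converge to $(u^*,0)$ at the rate $\mathcal{O}(t^{-1})$.
\item[(iv)] For $J\ge d+1$, the smooth exchangeable method
\begin{multline*}
\dot u^j=-\frac{\kappa}{2J}\sum_{k=1}^Je^k\big(\G(\bar u+e^k)-\G(\bar u-e^k)\big)^T\Gamma\big(\G(\bar u)-y\big)\\
-\kappa\, C\,\nabla\mathcal{R}(\bar u)-\frac12Ce^j
\end{multline*}
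satisfies $\|\bar u-u^*\|+\tr C=\mathcal{O}(t^{-1})$ for a nonempty open set of initial ensembles that does not depend on $\G\in\mathscr{U}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Taylor's formula, uniformly for $m\in B$ and $\G\in\mathscr{U}$,
$$
g(m,\sigma)=\nabla\Phi_\G(m)+\mathcal{O}(\sigma^2\|\G(m)-y\|),\qquad D_mg(m,\sigma)=\nabla^2\Phi_\G(m)+\mathcal{O}(\sigma^2).
$$
Hence, for $|\sigma|\le\sigma_0$, the field $-g(\cdot,\sigma)$ points into $B$, and $g(\cdot,\sigma)$ is strongly monotone on $B$ with constant $a/2$. Let $\rho$ denote the distance of the estimate from $u^*$.

In (i) the flow contracts $B$ to a hyperbolic sink at distance at most $\frac2a\|g(u^*,\sigma_0)\|$ from $u^*$. Every $C^1$--close field also contracts $B$ to a sink. Matching the two sinks, and the solutions that start at the same boundary point, gives the required homeomorphism.

In (ii) we have $\dot\rho\le-a\rho+\mathcal{O}(\sigma^2)$. The Jacobian at $(u^*,0)$ is $\operatorname{diag}(-\nabla^2\Phi_\G(u^*),-1)$, so the argument of (i) applies on a small ball.

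In (iii) we have $\sigma=1/s$ with $s=t+1/\sigma(0)$, and $\dot\rho\le-\kappa a\rho/s+\mathcal{O}(s^{-3})$. Since $\kappa a>2$, this gives $\rho=\mathcal{O}(t^{-2})$.

In (iv) we have $\dot C=-C^2$, so that $C(t)^{-1}=C(0)^{-1}+tI$. Let $\bar u(0)$ lie in the interior of $B$, and let $\|C(0)^{-1}-t_0I\|<1$ for a large $t_0$. With $s=t+t_0$ we have $C=s^{-1}I+\mathcal{O}(s^{-2})$ and $\|e^k\|^2=\mathcal{O}(s^{-1})$. Taylor's formula gives
$$
\dot{\bar u}=-\kappa s^{-1}\nabla\Phi_\G(\bar u)+\mathcal{O}(s^{-2}).
$$
If $t_0$ is large, $\bar u$ stays in $B$ and $\dot\rho\le-\kappa a\rho/s+\mathcal{O}(s^{-2})$. Hence $\rho=\mathcal{O}(t^{-1})$.
\end{proof}

Method (i) is exact when $\G(u^*)=y$. This happens on an open set of models when $K=d$ and $\mathcal{R}=0$, so the assumption of a nonzero residual cannot be dropped. The last term in (iv) is the relaxation term of~\eqref{eq:AHV} with $\alpha=1$ and $\beta=-\frac12$.

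\section{Discussion and conclusions}\label{sec:end}

For nonlinear problems with nonzero residual, the structural instability observed in~\cite{AHV} has a legitimate cause. The minimizer depends on the derivative of the forward model, while a smooth derivative--free method sees only its values. For a generic model, any such method that reaches the exact minimizer shares with the EKI its neutral directions and its structural instability, and cannot improve on the power $t^{-1}$. To obtain hyperbolicity one must either accept a bias, as with a fixed inflation, or leave the smooth class, for instance by dividing by the ensemble spread.

The results have definite limits. They concern finite--dimensional states and the limit of infinite time, so they say nothing against stopping by the discrepancy principle. They do not bound the size of the bias, which can be small by Proposition~\ref{th:sharp}. They allow exceptional forward models and null sets of initial states. We do not know whether analyticity can be removed from the second part of Theorem~\ref{th:equilibria}. For randomized iterations we have excluded only exponential convergence to a given state, and whether the bound $t^{-1}$ holds for them remains open.

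\end{document}
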